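# Nonmanipulable Bayesian Testing with One-Bit Reports

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian tester wants to know whether an expert knows the distribution of an infinite binary sequence. Stewart's likelihood test uses a real-valued forecast in every period. I show that one yes-or-no report every $L$ periods is enough, for any fixed $L$. For every prior, a deterministic test of such reports rejects uninformed experts almost surely. It passes an expert who knows the whole distribution with the highest probability compatible with that requirement, even under unlimited communication. This probability is never below Stewart's, and it equals one for some priors at which his equals zero. More generally, $b_t$ bits in period $t$ suffice for every prior if and only if $\liminf_t\sum_{s\le t}b_s2^{s-t}>0$. If the informed expert can use only her one-step-ahead forecasts to date, then $k_t$ possible messages in period $t$ suffice for every prior if and only if $\sum_t\rho^{k_t}<\infty$ for some $\rho\in(0,1)$.

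## 1 Introduction

Someone who claims to know the odds of a sequence of events is usually asked to prove it by forecasting them. Without further structure, this proves little. If a test sees only the forecasts made along the realized data, and passes the truth whatever the process, then an ignorant forecaster can pass it too (Olszewski and Sandroni (2008), Shmaya (2008)).

Stewart (2009) showed that a tester with a prior over processes is in a better position. His likelihood test rejects a false expert, who knows only the prior, with probability one. It passes a true expert with probability $1-\varepsilon$, where $\varepsilon$ is the prior probability that the squared differences between the true forecasts and the tester's have a finite sum.

That test asks for a real number in every period. Actual advice is often coarse and infrequent, and an expert may not want to hand over all of her forecasts merely to establish her credentials. In this paper, I determine how much she has to say. As in Stewart's model, outcomes are binary and the horizon is infinite.

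The benchmark is the highest probability with which a true expert can pass a test that rejects false experts almost surely, when communication is unrestricted. Classical results on absolute continuity identify it as $1-\varepsilon^*$, where $\varepsilon^*\le\varepsilon$ is defined using Hellinger distances. The main result is that, for every prior, the benchmark can be attained with one bit every $L$ periods, however large $L$ is.

The result extends to an exact characterization of reporting schedules. Count the bits sent so far, discounting each by one half for every period since it was sent. If this count eventually stays away from zero, the benchmark is attainable for every prior. If it does not, there are priors for which Stewart's test makes no errors, and yet a false expert can imitate a true one almost perfectly in every test that respects the schedule.

The test lets the expert bet against the tester's forecasts. One bit can give the direction of a bet. The difficulty is its size, which should match the expert's advantage to within a constant factor, although that advantage may change by arbitrarily many orders of magnitude between periods. I show that the expert can afford to concentrate on certain local peaks of her advantage in the tree of histories. These peaks lie on a slowly varying envelope, which she can convey to the tester with occasional bits.

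To find the peaks, the expert uses probabilities at histories that have not occurred. Some knowledge of this kind is indispensable. A second result gives the exact requirement for an expert who can use only her one-step-ahead forecasts to date. A number of forecast categories proportional to $\log t$ then suffices for every prior, and no number of smaller order does.

## 2 Related literature

The manipulability of forecast tests was discovered by Foster and Vohra (1998). Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) prevent manipulation by asking the expert for her entire distribution.

The closest paper is Stewart (2009), whose Proposition 1 is the result strengthened here. Feinberg and Lambert (2015) construct a nonmanipulable calibration test that, like Stewart's, fails true experts only on a category I set. Pomatto (2021) characterizes the testable sets of distributions and shows that likelihood ratio tests against a Bayesian observer are optimal. Al-Najjar and Weinstein (2008) and Kavaler and Smorodinsky (2019) use likelihood ratios to compare two experts. In these papers the expert reports real-valued probabilities or a full distribution.

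I do not claim the unrestricted benchmark $1-\varepsilon^*$ as new. It follows from the extension of Kakutani's (1948) dichotomy by Kabanov, Liptser, and Shiryaev (1977), and Kavaler and Smorodinsky (2019) make the link between expert testing and the Lebesgue decomposition explicit. The contribution here is to determine the communication needed to attain the benchmark.

Bhatt, Nazer, Ordentlich, and Polyanskiy (2021) and Pensia, Jog, and Loh (2024) study the quantization of a single signal. They show that retaining a constant fraction of a small amount $\beta$ of information takes on the order of $\log(1/\beta)$ levels in the worst case. Proposition 2 adapts their ideas to strategic experts: it uses a geometric grid for the positive part, and a signal spread over many scales for the negative part. Proposition 1 shows that an expert who knows the whole process can avoid this logarithmic requirement.

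Testing by betting goes back to Ville (1939); see Shafer and Vovk (2001). Bavly and Peretz (2015) compare gamblers whose wagers lie in fixed sets, whereas here the available wagers depend on earlier messages. The construction below also borrows two standard devices: the Lipschitz envelope of McShane (1934), and delta modulation, in which one bit at a time moves an estimate up or down. For Kraft's theorem, Pinsker's inequality, and the rules of entropy, see Cover and Thomas (2006).

## 3 The test

Let $\Omega=\{0,1\}^{\mathbb N}$. A distribution $P\in\Delta(\Omega)$ is drawn from the tester's prior $\mu$, and $\omega$ is drawn from $P$. Write $\Pr_\mu$ for the joint law. The marginal law of $\omega$ is $\bar P=\int P\,d\mu(P)$.

Finite histories $\omega^t=(\omega_1,\dots,\omega_t)$, $t\ge0$, are the nodes of a binary tree. For a node $v$, let $P(v)$ be its probability and $P_v(y)$ the conditional probability that the next outcome is $y$, with $P_v(y)=1/2$ if $P(v)=0$. The true forecast and the tester's forecast in period $t$ are $p_t=P_{\omega^{t-1}}(1)$ and $\bar p_t=\bar P_{\omega^{t-1}}(1)$.

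The tester may begin by drawing a public random *seed* $\zeta$, independent of $(P,\omega)$. In period $t$, the expert sends a message $m_t\in\mathcal M_t$, and then $\omega_t$ is revealed. A *test* consists of the law of the seed and a Borel set of *records* $(\zeta,m_1,\omega_1,m_2,\omega_2,\dots)$ on which the expert passes. It is *deterministic* if the seed is constant.

Both kinds of expert know the prior and the test. A false expert's strategy gives $m_t$ as a Borel function of $\zeta$, $\omega^{t-1}$, and a private random variable $U$ independent of $(P,\omega,\zeta)$. A true expert's strategy may also depend on $P$. Stewart's setting has $\mathcal M_t=[0,1]$, with the true expert sending $p_t$.

A *schedule* is a sequence $(b_t)$ of nonnegative integers. A test uses the schedule if $\mathcal M_t=\{0,1\}^{b_t}$. The discounted bit count is

$$\kappa_t=\sum_{s\le t}b_s2^{s-t}.$$

When every $b_t$ is $0$ or $1$, the condition $\liminf_t\kappa_t>0$ says that the waiting times between reports are bounded.

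The tests I construct keep a score. At a node $v$, let $x(v)$ be the outcome that is less likely under $\bar P_v$, with $x(v)=1$ in a tie. Let $r(v)=\bar P_v(x(v))\le1/2$. The record preceding $\omega_t$ determines a *stake* $\lambda_t\in[-1/2,1/2]$, and

$$S_0=1,\qquad S_t=S_{t-1}\Big[1+\lambda_t\big(\mathbf 1\{\omega_t=x(\omega^{t-1})\}-r(\omega^{t-1})\big)\Big].$$

The expert passes if $S_t\to\infty$ or if $\bar P(\omega^t)=0$ for some $t$. Call any test of this form a *betting test*.

The main test has two positive integer parameters, $N$ and $i_0$. For $i\ge i_0$, *block $i$* consists of the nodes of lengths $(i+1)N,\dots,(i+2)N-1$. By the end of period $(i+1)N$, the expert supplies two bits for this block.

1. The first bit moves a *pointer*: $z_i=z_{i-1}\pm4N$, starting from $z_{i_0-1}=0$.
2. The second bit accepts or declines a proposed bet.

The proposals come from the seed. Independently for each $i$, it specifies a uniformly distributed triple: a binary word $y_i$ of length between $N$ and $2N-1$, a sign, and a type, either *fixed* or *scaled*. The proposed bet is at the node $u_i=\omega^{iN}y_i$, where juxtaposition denotes concatenation. Its stake has the specified sign. Its magnitude is $1/20$ for the fixed type and

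$$\min\left\{\frac12,\ 2^{-5N-3}\left(\frac{2^{z_i}}{\bar P(u_i)\,r(u_i)}\right)^{1/2}\right\}\tag{1}$$

for the scaled type, read as $1/2$ if the denominator vanishes. The stake is placed if the expert accepts and the data reach $u_i$. All other stakes are zero.

### 3.1 Fitting the test to a schedule

The true expert will choose the bits for block $i$ as a function of $\omega^{iN}$. With bounded waiting times between reports and $N$ large, she can simply wait for $\omega^{iN}$ and then send them. Under a general schedule, she may have to send contingent answers in advance.

**Lemma 1.** *Suppose $\liminf_t\kappa_t>0$. There are $N$, $i_0$, and a rule that reads a pair of bits from the record through period $(i+1)N$, for each $i\ge i_0$, with the following property. For any functions $F_i:\{0,1\}^{iN}\to\{0,1\}^2$, the expert can ensure that the pair read is always $F_i(\omega^{iN})$.*

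*Proof.* Choose $c>0$ and $j_0\ge1$ with $\kappa_t\ge c$ for $t\ge j_0$, and an integer $L\ge1$ with $c2^L\ge4$. It suffices to deliver, in each round $j\ge j_0$, one bit $f_j(\omega^{jL})$ by period $(j+1)L$. We then take $N=2L$ and $i_0=j_0$, and use rounds $2i$ and $2i+1$ for $F_i$.

Regard period $s$ as having $b_s$ slots, each of value $2^s$. We reserve disjoint sets of slots for successive rounds. Round $j$ will receive slots from periods up to $(j+1)L$, with total value at most $2^{(j+1)L}$.

If there is a slot in a period $s$ with $jL<s\le(j+1)L$, it is still free. Reserve it, and let the expert send $f_j(\omega^{jL})$ there.

Otherwise, the slots in periods up to $jL$ have total value $2^{(j+1)L}\kappa_{(j+1)L}\ge2^{jL+2}$. Earlier rounds have taken at most $2^{jL+1}$. Take free slots in decreasing order of value. The values are powers of two not exceeding $2^{jL}$, so the running total hits $2^{jL+1}$ exactly. Reserve the slots taken up to that point.

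Give a reserved slot in period $s$ the length $n=jL+1-s$. These lengths satisfy $\sum2^{-n}=1$. By Kraft's theorem, we can assign to the slots words of these lengths so that every word of length $jL$ ends in exactly one of them. In a slot with period $s$ and word $y$, the expert sends $f_j(\omega^{s-1}y)$. The tester reads the slot whose word is a suffix of $\omega^{jL}$. For that slot, $\omega^{s-1}y=\omega^{jL}$. □

## 4 Properties of the test

Given $P$, let

$$h(v)=\sum_{y\in\{0,1\}}\Big(\sqrt{P_v(y)}-\sqrt{\bar P_v(y)}\Big)^2,$$

and define

$$\varepsilon=\Pr\nolimits_\mu\Big(\sum_t(p_t-\bar p_t)^2<\infty\Big),\qquad \varepsilon^*=\Pr\nolimits_\mu\Big(\sum_th(\omega^t)<\infty\Big).$$

Since $(p_t-\bar p_t)^2\le4h(\omega^{t-1})$, we have $\varepsilon^*\le\varepsilon$. Call a test *optimal for $\mu$* if

(i) the true expert has a strategy that passes with probability $1-\varepsilon^*$, and

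(ii) every strategy of the false expert passes with probability $0$.

Lemma 2 below justifies the name. Stewart's Proposition 1 gives (ii), and (i) with $\varepsilon$ in place of $\varepsilon^*$, using real-valued forecasts.

**Proposition 1.** *Fix a schedule $(b_t)$.*

*(a) If $\liminf_t\kappa_t>0$, then for every prior $\mu$ there is a deterministic test that uses the schedule and is optimal for $\mu$.*

*(b) If $\liminf_t\kappa_t=0$, then for every $\eta>0$ there is a prior with $\varepsilon=\varepsilon^*=0$ and the following property. For every test using the schedule and every strategy of the true expert, the false expert has a strategy whose passing probability is within $\eta$ of the true expert's.*

Three lemmas prepare for part (a). Let

$$D_P=\Big\{\omega:\ \sum_th(\omega^t)=\infty,\ \text{ or }\ \bar P(\omega^t)=0\text{ for some }t\Big\}.$$

The second alternative has prior probability zero, so $\Pr_\mu(\omega\in D_P)=1-\varepsilon^*$. The first assertion of the next lemma is the classical fact mentioned in Section 2; I include its short proof.

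**Lemma 2.** *For every $P$, the restriction of $P$ to $\Omega\setminus D_P$ is absolutely continuous with respect to $\bar P$. Consequently, whatever the message sets, a test satisfying (ii) passes the true expert with probability at most $1-\varepsilon^*$.*

*Proof.* Work under $P$. With $v=\omega^{t-1}$, put $Y_t=(\bar P_v(\omega_t)/P_v(\omega_t))^{1/2}-1$. Then

$$E[Y_t\mid v]=-h(v)/2,\qquad E[Y_t^2\mid v]\le h(v).$$

By martingale convergence, both $\sum_tY_t$ and $\sum_tY_t^2$ converge almost surely on the event $\sum_th(\omega^t)<\infty$. Off $D_P$ we also have $Y_t>-1$ for all $t$. Hence $\bar P(\omega^t)/P(\omega^t)=\prod_{s\le t}(1+Y_s)^2$ has a positive infimum almost surely off $D_P$.

Let $E_n$ be the event that this infimum is at least $1/n$. The inequality $P(A\cap E_n)\le n\bar P(A)$ holds for cylinders $A$, and therefore for all Borel sets. This proves the first assertion.

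For the second, fix $P$. The strategy that the true expert uses at $P$ is available to the false expert, so by (ii) it passes with probability zero when $\omega$ has law $\bar P$. By the first assertion, it passes with probability at most $P(D_P)$ when $\omega$ has law $P$. Integrate with respect to $\mu$. □

Given $P$, write $q(v)=P_v(x(v))$ and, suppressing $v$,

$$\theta=\frac{|q-r|}{q+r},\qquad w=\frac{(q-r)^2}{q+r}=\theta\,|q-r|,$$

with $\theta=w=0$ if $q=r=0$. Both quantities lie in $[0,1]$. Since $q+r\le3/2$, we have $2-q-r\ge(q+r)/3$, and so

$$h\le w+\frac{(q-r)^2}{2-q-r}\le4w.\tag{2}$$

Call a stake $\lambda$ *safe* at $v$ if $\lambda(q-r)\ge0$ and $|\lambda|\le\theta/4$.

**Lemma 3.** *(a) Every betting test satisfies (ii), for every value of the seed.*

*(b) Fix $P$, and suppose each $\lambda_t$ is a function of $\omega^{t-1}$ and is safe there. Then, $P$-almost surely, $S_t\to\infty$ on the event*

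$$\sum_t|\lambda_t|\,|q(\omega^{t-1})-r(\omega^{t-1})|=\infty.\tag{3}$$

*Proof.* (a) Conditional on $(\zeta,U)$, the outcomes have law $\bar P$ and the false expert's stakes depend only on past outcomes. Her score is then a positive martingale with mean one, so it has a finite limit almost surely. Also $\bar P(\omega^t)>0$ for all $t$ almost surely.

(b) Under $P$, the variable $\mathbf 1\{\omega_t=x\}-r$ has conditional mean $q-r$ and conditional second moment at most $q+r$. Put $g_t=|\lambda_t||q-r|/2\le1/8$. Since $(1+a)^{-1}\le1-a+2a^2$ for $a\ge-1/2$, safety gives

$$E_P[S_{t-1}/S_t\mid\omega^{t-1}]\le1-\lambda_t(q-r)+2\lambda_t^2(q+r)\le1-g_t.$$

Thus $\big(S_t\prod_{s\le t}(1-g_s)\big)^{-1}$ is a nonnegative supermartingale, and is almost surely bounded. On the event (3), the product tends to zero, so $S_t\to\infty$. □

The next lemma is the main step. Let $d(u,v)$ be the number of edges between two nodes of the tree, and define

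$$\varphi(v)=P(v)w(v),\qquad W(v)=\sup_u4^{-d(u,v)}\varphi(u).$$

By the triangle inequality,

$$W(u)\le4^{d(u,v)}W(v)\quad\text{for all }u,v.\tag{4}$$

Call $u$ a *peak* if $W(u)=\varphi(u)>0$.

**Lemma 4.** *For every $P$, it holds $P$-almost surely that*

$$\sum_tw(\omega^t)=\infty\quad\Longrightarrow\quad\sum_{t:\ \omega^t\text{ is a peak}}w(\omega^t)=\infty.$$

*Proof.* Suppose $\varphi(v)>0$. Since $\varphi\le1$ and only finitely many nodes lie within any given distance of $v$, the supremum defining $W(v)$ is attained at some node $u(v)$. By (4),

$$W(u(v))\le4^{d(u(v),v)}W(v)=\varphi(u(v)),$$

so $u(v)$ is a peak.

Fix a positive integer $K$. Let $V$ be the set of nodes $v$ such that the sum of $w$ over the peaks strictly preceding $v$ is at most $K$. Along any path, the nodes in $V$ form an initial segment, and the sum of $w$ over the peaks in that segment is at most $K+1$. Taking expectations,

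$$\sum_{u\in V,\ u\text{ a peak}}\varphi(u)\le K+1.$$

Let $B$ be the set of nodes outside $V$ whose parent is in $V$. No member of $B$ precedes another, so $\sum_{b\in B}P(b)\le1$.

Consider $v\in V$ with $\varphi(v)>0$. If $u(v)\in V$, we use the bound

$$\varphi(v)\le W(v)=4^{-d(u(v),v)}\varphi(u(v)).$$

If $u(v)\notin V$, then $u(v)$ equals or follows some $b\in B$, and the route from $v$ to $u(v)$ passes through $b$. Since $\varphi(u(v))\le P(b)$, in this case

$$\varphi(v)\le4^{-d(b,v)}P(b).$$

At most $3\cdot2^{n-1}$ nodes lie at distance $n\ge1$ from a given node $u$, so $\sum_v4^{-d(u,v)}\le5/2$. Summing the two bounds over $v$ gives

$$E_P\sum_tw(\omega^t)\mathbf 1\{\omega^t\in V\}=\sum_{v\in V}\varphi(v)\le\tfrac52(K+2).$$

A path whose sum over peaks is at most $K$ never leaves $V$. On almost every such path, therefore, the full sum is finite. Take the union over $K$. □

*Proof of Proposition 1(a).* Use the test of Section 3, with $N$ and $i_0$ from Lemma 1. Lemma 3(a) gives (ii). We first show that, for every $P$, the true expert passes almost surely on $D_P$ when the seed is random.

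*The strategy.* Define

$$\ell(v)=\log_2\frac{W(v)\bar P(v)}{P(v)}$$

when all three factors are positive, and $\ell(v)=0$ otherwise. For block $i$, the expert moves the pointer up if $\ell(\omega^{iN})\ge z_{i-1}$ and down otherwise. She accepts the proposal if and only if its stake is safe at $u_i$. Both bits are Borel functions of $(P,\zeta,\omega^{iN})$, so Lemma 1 delivers them. Every stake placed is safe, and the pointer does not depend on the seed.

If $\bar P(\omega^t)=0$ for some $t$, she passes. By (2), it remains to consider paths with $\sum_tw(\omega^t)=\infty$ on which $P(\omega^t)$ and $\bar P(\omega^t)$ are always positive. If there is such a path, then $W$ is positive everywhere.

Put $\gamma=2^{-10N-3}$. Call a node $u$ in block $i$ *served* if one of the four combinations of sign and type, proposed at $u$, gives a safe stake of magnitude at least $\gamma\theta(u)$. This property does not depend on the seed. I claim that almost every path under consideration satisfies

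$$\sum_{t:\ \omega^t\text{ is served}}w(\omega^t)=\infty.\tag{5}$$

*Large disagreements.* Call a node *wide* if $\theta>1/5$ and *narrow* otherwise. Every wide node in a block is served by the fixed type. So (5) holds if the sum of $w$ over the wide nodes of the path diverges. Assume from now on that this sum converges.

Say that a *jump* occurs in period $t$ if, with $v=\omega^{t-1}$, the probability $P_v(\omega_t)$ is more than twice or less than half of $\bar P_v(\omega_t)$. At a narrow node, $2r/3\le q\le3r/2$, and hence $|q-r|\le(1-r)/2$. No jump is possible there. At any node, an outcome $y$ that causes a jump satisfies

$$\Big(\sqrt{P_v(y)}-\sqrt{\bar P_v(y)}\Big)^2\ge(1-2^{-1/2})^2P_v(y)\ge P_v(y)/12.$$

The conditional probability of a jump is thus zero at narrow nodes and at most $12h\le48w$ at wide ones. By the conditional Borel–Cantelli lemma, almost every remaining path has finitely many jumps.

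*The pointer catches up.* After the last jump, (4) implies that $\ell(\omega^t)$ changes by at most $3$ per period. Let $e_i=|z_i-\ell(\omega^{iN})|$. For large $i$, the pointer is within $e_{i-1}+3N$ of $\ell(\omega^{iN})$ before it moves, and it then moves $4N$ in that direction. Hence

$$e_i\le\max\{e_{i-1}-N,\ 4N\},$$

so $e_i\le4N$ for all large $i$. A node $u$ of the path in block $i$ is fewer than $2N$ steps beyond $\omega^{iN}$. Therefore, for all large $i$,

$$|z_i-\ell(u)|\le10N.\tag{6}$$

*Late peaks are served.* Suppose such a node $u$ is a narrow peak. Then $w(u)>0$ and $r(u)>0$. Since $W(u)=P(u)w(u)$,

$$\frac{2^{\ell(u)}}{\bar P(u)r(u)}=\frac wr=\theta^2\,\frac{q+r}{r}\in[\theta^2,4\theta^2].$$

By (6), the magnitude (1) lies between $\gamma\theta$ and $\theta/4$. So $u$ is served. Wide peaks are served as well, and Lemma 4 now gives (5).

*Enough served nodes are proposed.* Fix a path satisfying (5). In each block where the path has a served node, choose one, $u_i^*$, with the largest value of $w$, together with a sign and type that serve it. The path has $N$ nodes in each block, so $\sum_iw(u_i^*)=\infty$.

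The seed proposes exactly the chosen node, sign, and type with a probability that is positive and the same for all $i$. These events are independent across blocks. Each time one occurs, the bet is accepted and adds at least $\gamma w(u_i^*)$ to the sum in (3). A sum of independent, uniformly bounded, nonnegative variables diverges almost surely if the sum of their means does. Thus (3) holds for almost every seed.

By Lemma 3(b) and Fubini's theorem, the true expert passes almost surely on $D_P$.

*Fixing the seed.* Integrating over $P$, the event that $\omega\in D_P$ and the true expert fails has probability zero. It therefore has $\Pr_\mu$-probability zero for almost every value of the seed. Fix one such value. The resulting deterministic test satisfies (ii) by Lemma 3(a). It passes the true expert with probability at least $1-\varepsilon^*$, and Lemma 2 gives equality. □

The negative results use a false expert who imitates the true expert's messages. Let

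$$\mathrm{kl}(\pi)=\pi\ln(2\pi)+(1-\pi)\ln(2(1-\pi))$$

be the relative entropy of a coin with bias $\pi$ with respect to a fair coin.

**Lemma 5.** *Suppose the message sets are finite and $\bar P$ is the law of independent fair coin tosses. Fix a test and a strategy of the true expert. Under the prior and this strategy, let*

$$\pi_t=\Pr(\omega_t=1\mid\zeta,m_1,\omega_1,\dots,\omega_{t-1},m_t),\qquad I=\sum_tE\,\mathrm{kl}(\pi_t).$$

*Then the false expert has a strategy whose passing probability is within $\sqrt{I/2}$ of the true expert's.*

*Proof.* The false expert draws $m_t$ from the conditional distribution of the true expert's message given the preceding record, choosing arbitrarily after records of probability zero. The two laws of the record then differ only in the conditional probability that $\omega_t=1$. It is $\pi_t$ for the true expert and $1/2$ for the false one.

By the chain rule, the relative entropy between these laws over any finite horizon is at most $I$. By Pinsker's inequality, the two probabilities of any finite-horizon event differ by at most $\sqrt{I/2}$. Such events form an algebra generating all Borel events, so the bound also holds for passing. □

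*Proof of Proposition 1(b).* Choose periods $t_1<t_2<\cdots$ with $\kappa_{t_j}\le\eta^24^{-j}$, and call them *special*. Attach an independent fair bit $\xi_v$ to each node $v$ whose length is $t_j-1$ for some $j$. Given these bits, $P$ sets $\omega_{t_j}=\xi_{\omega^{t_j-1}}$ and uses a fresh fair coin in every other period. This defines the prior. Its mean $\bar P$ is fair coin tossing, and $|p_t-\bar p_t|=1/2$ in every special period. Hence $\varepsilon=\varepsilon^*=0$.

Fix a test and a strategy of the true expert. In periods that are not special, $\pi_t=1/2$. Now fix $t=t_j$. Let $R$ consist of $\zeta$, $U$, and the bits $\xi_v$ at all lengths other than $t-1$. For a node $u$, let $\xi[u]$ be the vector of bits at the nodes of length $t-1$ that equal or follow $u$. For $s\le t$, set

$$G_s=(R,m_1,\omega_1,\dots,m_{s-1},\omega_{s-1}),\qquad G_s^+=(G_s,m_s).$$

The vector $\xi[\omega^{s-1}]$ has $2^{t-s}$ components. With $H$ denoting entropy in bits, define

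$$\Delta_s=2^{t-s}-H(\xi[\omega^{s-1}]\mid G_s),\qquad\Delta_s^+=2^{t-s}-H(\xi[\omega^{s-1}]\mid G_s^+).$$

Then $\Delta_1=0$. Since $m_s$ has $b_s$ bits, $\Delta_s^+\le\Delta_s+b_s$.

For $s<t$ and $y\in\{0,1\}$, let $a_y\ge0$ be $2^{t-s-1}$ minus the entropy of $\xi[\omega^{s-1}y]$ given the realized value of $G_s^+$. Subadditivity of entropy gives $E[a_0+a_1]\le\Delta_s^+$.

The outcome $\omega_s$ is either a fresh fair coin or, if $s$ is special, a function of $G_s^+$. In both cases, observing it does not change the conditional law of the bits at length $t-1$. Hence $\Delta_{s+1}=E[a_{\omega_s}]$. It follows that $\Delta_{s+1}\le\Delta_s^+/2$ if $s$ is not special, and $\Delta_{s+1}\le\Delta_s^+$ if it is.

There are $j-1$ special periods before $t$, and $\xi[\omega^{t-1}]=\omega_t$. Iterating these inequalities gives

$$1-H(\omega_t\mid G_t^+)=\Delta_t^+\le2^{j-1}\kappa_t.$$

The record preceding $\omega_t$ is a function of $G_t^+$, and conditioning on less cannot lower entropy. So $E\,\mathrm{kl}(\pi_{t_j})\le2^{j-1}\kappa_{t_j}$. Summing over $j$ gives $I\le\eta^2/2$, and Lemma 5 completes the proof. □

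The necessity in Proposition 1 concerns schedules that work for all priors. A schedule tailored to one prior can be sparser.

**Corollary 1.** *For every prior $\mu$, there is a deterministic test, optimal for $\mu$, in which the expert sends single bits in periods whose gaps tend to infinity.*

*Proof.* Let $n_0=0$. Given $n_{k-1}$, take the deterministic betting test constructed above for the schedule with one bit in each of the periods $n_{k-1}+k,\ n_{k-1}+2k,\dots$. Denote its score by $S^k$. Choose $n_k>n_{k-1}+k$ so large that, for the true expert,

$$\Pr\nolimits_\mu\big(\omega\in D_P,\ S^k_{n_k}<2^k\big)\le2^{-k},$$

and run this test only through period $n_k$. Pass the expert if $S^k_{n_k}\ge2^k$ for infinitely many $k$.

For a false expert, the $k$th of these events has probability at most $2^{-k}$ by Markov's inequality. By the Borel–Cantelli lemma, she fails almost surely, while the true expert passes almost surely on $D_P$. □

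Stewart's true expert needs only the one-step-ahead probabilities along the realized path. Call a true expert's strategy *myopic* if $m_t$ depends on $P$ only through $p_1,\dots,p_t$. The next result gives the communication requirement under this restriction.

**Proposition 2.** *Suppose $\mathcal M_t$ has $k_t$ elements, where $1\le k_t<\infty$.*

*(a) If $\sum_t\rho^{k_t}<\infty$ for some $\rho\in(0,1)$, then for every prior there is an optimal deterministic test in which the true expert only reports which of at most $k_t$ intervals contains $p_t$. The intervals depend only on $t$ and $\bar p_t$.*

*(b) Otherwise, for every $\eta>0$ there is a prior with $\varepsilon=\varepsilon^*=0$ and the following property. For every test and every myopic strategy of the true expert, the false expert has a strategy whose passing probability is within $\eta$ of the true expert's.*

*Proof.* (a) Let $J_t=\lfloor(k_t-1)/2\rfloor$. Use the betting test in which $m_t$ selects a stake from

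$$\{0\}\cup\{\pm\rho^i/4:\ 1\le i\le J_t\}.$$

Lemma 3(a) gives (ii). The true expert selects the safe stake of largest magnitude. Since $\theta$ is monotone in $q$ on each side of $r$, each stake corresponds to an interval of forecasts.

If $J_t\ge1$ and $\theta\ge\rho^{J_t}$, then $|\lambda_t|\ge\rho\theta/4$, so $|\lambda_t||q-r|\ge\rho w/4$. In every other period,

$$w=\theta^2(q+r)\le2\rho^{2J_t}\le2\rho^{k_t-2},$$

and these bounds have a finite sum. Thus (3) holds whenever $\sum_tw(\omega^t)=\infty$. By (2) and Lemma 3(b), the true expert passes almost surely on $D_P$, for every $P$. Together with Lemma 2, this gives (i).

(b) Let $A_n=\lceil16\cdot2^n/\eta^2\rceil$. Partition the periods into consecutive finite intervals $B_1,B_2,\dots$ such that, with

$$L_t=A_nk_t,\qquad\beta_t=L_t4^{-L_t}\qquad(t\in B_n),$$

we have $1\le\sum_{t\in B_n}\beta_t\le2$. This is possible because each term is at most $1/4$ and $\sum_t4^{-A_nk_t}=\infty$ for every $n$.

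Draw independent symmetric variables $\delta_t$ with

$$\Pr(|\delta_t|=2^{-i})=\tfrac12\,4^{i-L_t}\qquad(1\le i\le L_t),$$

and $\delta_t=0$ with the remaining probability. Given these variables, let the outcomes be independent with $p_t=1/2+\delta_t$. Then $\bar P$ is fair coin tossing. Since $E\delta_t^2=\beta_t/2$ has an infinite sum, independence and boundedness give $\sum_t\delta_t^2=\infty$ almost surely. Hence $\varepsilon=\varepsilon^*=0$.

Under a myopic strategy, $\delta_t$ is independent of the record through period $t-1$. Condition on that record. We have $\Pr(|\delta_t|>a)\le4^{-L_t}a^{-2}$ for all $a>0$. So, if a message $m$ has conditional probability $\alpha$,

$$E\big[|\delta_t|\,\mathbf 1\{m_t=m\}\big]\le\int_0^\infty\min\{\alpha,\,4^{-L_t}a^{-2}\}\,da=2^{1-L_t}\sqrt\alpha.$$

Now $\pi_t-1/2$ is the conditional mean of $\delta_t$ given the message. Each message therefore contributes at most $4\cdot4^{-L_t}$ to $E(\pi_t-1/2)^2$. Using $\mathrm{kl}(\pi)\le4(\pi-1/2)^2$, we obtain

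$$I\le\sum_t16k_t4^{-L_t}=\sum_n\frac{16}{A_n}\sum_{t\in B_n}\beta_t\le\sum_n\frac{32}{A_n}\le2\eta^2.$$

Apply Lemma 5. □

The condition in (a) holds if $\liminf_tk_t/\log t>0$, and fails if $k_t=o(\log t)$. Since the tester can do the rounding, part (a) also applies directly to Stewart's setting, in which the true expert announces $p_t$.

Stewart's topological guarantee survives the restrictions on communication. Give $\Delta(\Omega)$ the weak* topology.

**Corollary 2.** *Consider the test of Proposition 1(a) with its seed left random, or the test of Proposition 2(a). The set of distributions $P$ under which the true expert fails with positive probability is category I.*

*Proof.* In both tests she passes almost surely on $D_P$, for every $P$. By Lemma 2, $P(D_P)=1$ whenever $P$ and $\bar P$ are mutually singular.

Let $O_n$ be the set of $P$ for which some clopen set $A$ has $P(A)>1-2^{-n}$ and $\bar P(A)<2^{-n}$. This set is open. It is dense because it contains every finitely supported distribution that avoids the countably many atoms of $\bar P$. Every member of $\bigcap_nO_n$ is singular with respect to $\bar P$. □

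## 5 Example

The following prior describes an expert who knows when a rare event is possible. Independently for each $t$, let $p_t$ equal $0$ or $2/(t+1)$ with equal probability. Given these numbers, the outcomes are independent.

**Claim.** *Under this prior, Stewart's test rejects the true expert with probability one. For every $L$, there is a deterministic test using one bit every $L$ periods that passes the true expert with probability one and the false expert with probability zero.*

*Proof.* The tester's forecast is $\bar p_t=1/(t+1)$, so $(p_t-\bar p_t)^2=(t+1)^{-2}$ and $\varepsilon=1$. On the other hand,

$$h(\omega^{t-1})\ge\big(\sqrt{p_t}-\sqrt{\bar p_t}\big)^2\ge\frac{(\sqrt2-1)^2}{t+1},$$

so $\varepsilon^*=0$. Apply Proposition 1(a). □

Here every node reached is wide, so fixed stakes are enough. The prior in Proposition 2(b), with $k_t=2$ and $\eta$ small, lies at the other extreme. Under that prior, asking a yes-or-no question about the forecasts to date in every period barely separates the two experts, whatever the questions are. Yet an expert who knows the whole process is identified with probability one from a single bit every thousand periods.

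## 6 Discussion

The discount factor $1/2$ in Proposition 1 reflects the branching of the data. A message sent $n$ periods in advance must be shared among $2^n$ possible continuations, of which only one occurs. Long silences can therefore be offset, for all priors at once, only by exponentially long reports. A positive average number of bits per period is not enough. For example, sending $2n$ bits in period $n^2$, for each $n$, averages one bit per period but has $\liminf_t\kappa_t=0$.

The tests rely neither on secrecy nor on honesty. The false expert may know the seed in advance. By Lemma 2, the strategy prescribed for the true expert maximizes her prior probability of passing.

A tester who tolerates passing false experts with probability $\beta>0$ can accept as soon as the score reaches $1/\beta$. Ville's maximal inequality bounds the false expert's chance of acceptance by $\beta$, and the true expert is accepted in finite time with probability at least $1-\varepsilon^*$. I make no claim that acceptance is quick. The constants in the proof deteriorate exponentially in the block length, and the results concern only the eventual verdict.

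Propositions 1 and 2 treat two extremes of the true expert's knowledge. One bit per period suffices for every prior when she knows the whole process, and no bounded number of bits does when she sees only one step ahead. How far ahead she must see for one bit to suffice is left open.
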